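# A SHORT PROOF OF THE BLOCK RIC AND ROC RECOVERY CONDITIONS FOR BOMP AND BOMMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ge gave conditions on the block restricted isometry constant (RIC) and restricted orthogonality constant (ROC) under which block orthogonal matching pursuit (BOMP) and its multi-selection version (BOMMP) recover block $K$-sparse signals. We derive their four recovery theorems from one short estimate that uses no pseudo-inverse or projection. Suppose that $N$ blocks are selected per iteration, that $\gamma=1-\delta_{KN-N+1}-\sqrt{K/N}\,\theta_{KN-N+1,N}>0$, that the noise has norm at most $\varepsilon$, and that every nonzero block has norm greater than $2\varepsilon/\gamma$. Then the residual norm falls to at most $\varepsilon$ within $K$ iterations, exactly when the selected set first contains the block support. Without noise, the output is the signal provided that the last least squares problem has a unique solution. This uniqueness is automatic for $N\le K^2-K+1$, which includes BOMP, and it can fail for every larger $N$. We also give a short proof that the condition is sharp for BOMP.

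## 1. Introduction

Compressed sensing asks for the reconstruction of a sparse vector $x\in\mathbb R^n$ from

$$y=\Phi x+e,\qquad \|e\|\le\varepsilon, \tag{1}$$

where $\Phi\in\mathbb R^{m\times n}$ is known and $\|\cdot\|$ is the Euclidean norm. Guarantees for orthogonal matching pursuit (OMP) [14] are often stated through the RIC $\delta$ and the ROC $\theta$ of Candès and Tao [3]. In the noiseless case, OMP recovers every $K$-sparse vector if $\delta_{K+1}<1/(\sqrt K+1)$ [12, 16], and Mo [11] relaxed this to the sharp bound $\delta_{K+1}<1/\sqrt{K+1}$. A different condition, $\delta_K+\sqrt K\theta_{K,1}<1$, was proved sufficient by Dan and Wang [9] and sharp by Dan [7]. Dan [8] extended it to the selection of several indices per iteration.

For block sparsity, the coordinates are divided into $l$ blocks of arbitrary lengths. Write $z[i]$ for the $i$-th block of a vector $z$, and $\Phi[i]$ for the corresponding columns of $\Phi$. The *support* of $z$ will always mean $\{i:z[i]\neq0\}$, and $z$ is *block $k$-sparse* if this set has at most $k$ elements. We denote by $z_S$ the vector obtained by setting the blocks outside $S$ to zero. A prime denotes the transpose.

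The block RIC $\delta_k$ and the block ROC $\theta_{k,j}$ are the least nonnegative numbers such that

$$(1-\delta_k)\|z\|^2\le\|\Phi z\|^2\le(1+\delta_k)\|z\|^2,\qquad |\langle\Phi z,\Phi v\rangle|\le\theta_{k,j}\|z\|\|v\|$$

whenever $z$ is block $k$-sparse and $v$ is block $j$-sparse with support disjoint from that of $z$.

Chen and Ge [6] carried the RIC and ROC conditions over to this setting. They proved recovery theorems for two algorithms, each with and without noise, and a sharpness theorem. Our aim is a simpler proof of these five results. It needs only the definitions above, the normal equations and the Cauchy–Schwarz inequality.

### 1.1. The BOMP algorithm

BOMP was introduced in [10, 13]. Ties may be broken arbitrarily, and in the noiseless case we take $\varepsilon=0$.

> **Algorithm 1.** Start with $k=0$, $\Gamma^0=\emptyset$, $x^0=0$ and $r^0=y$. While $\|r^k\|>\varepsilon$:
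>
> 1. Increase $k$ by one.
> 2. Let $W^k$ consist of one index $i$ maximizing $\|\Phi[i]'r^{k-1}\|$.
> 3. Put $\Gamma^k=\Gamma^{k-1}\cup W^k$.
> 4. Let $x^k$ be any minimizer of $\|y-\Phi z\|$ over vectors $z$ supported in $\Gamma^k$.
> 5. Put $r^k=y-\Phi x^k$.
>
> Return $\Gamma^k$ and $x^k$.

Wen et al. [17] showed that $\delta_{K+1}<1/\sqrt{K+1}$ is a sharp condition for noiseless recovery by BOMP. The condition of [6] is $\delta_K+\sqrt K\theta_{K,1}<1$.

### 1.2. The BOMMP algorithm

BOMMP [18] is the block form of generalized OMP [15]. It has a parameter $1\le N\le l$ and differs from Algorithm 1 only in Step 2, where $W^k$ consists of $N$ indices with the largest values of $\|\Phi[i]'r^{k-1}\|$. Thus BOMP is the case $N=1$. A sharp condition on the RIC alone is given in [5]. The condition of [6] is

$$\gamma:=1-\delta_L-\sqrt{K/N}\,\theta_{L,N}>0,\qquad L:=KN-N+1. \tag{2}$$

One qualification is needed. The proof of exact recovery in [6, Theorem 4.2] inverts the Gram matrix of the finally selected blocks, so it presupposes that the last least squares problem has a unique solution. We show that (2) implies this uniqueness when $N\le K^2-K+1$, and in particular in the customary range $N\le K$. For every larger $N$, uniqueness can fail and has to be assumed. The statements about supports need no such assumption.

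Section 2 contains the main argument. Sections 3 and 4 deduce the theorems for BOMP and BOMMP. Section 5 compares the proof with earlier ones and shows that the qualification above is necessary.

## 2. The main lemmas

Throughout this section we assume (1) and (2), and write $\delta=\delta_L$ and $\theta=\theta_{L,N}$. The support $T$ of $x$ has at most $K$ elements, and

$$\|x[i]\|>2\varepsilon/\gamma\qquad(i\in T). \tag{3}$$

Condition (3) holds automatically when $\varepsilon=0$.

**Lemma 2.1.** *Let $\Gamma$ be a set of block indices such that $|T\cup\Gamma|\le L$ and $U:=T\setminus\Gamma\ne\emptyset$. Let $z$ minimize $\|y-\Phi z\|$ among vectors supported in $\Gamma$, and put $r=y-\Phi z$. Then $\|r\|>\varepsilon$, and every set $W$ of $N$ indices with the largest values of $\|\Phi[i]'r\|$ meets $U$.*

*Proof.* Put $h=x-z$, $g=\Phi'r$ and $s=|U|$. Then $r=\Phi h+e$, the vector $h$ is supported in $U\cup\Gamma$, and the normal equations say that $g_\Gamma=0$. Since $h_U=x_U\neq0$, we may rescale $x,z,e,\varepsilon$ together so that $\|h\|=1$. Then $\|x_U\|\le1$, and (3) gives

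$$2\sqrt s\,\varepsilon<\gamma. \tag{4}$$

Let $a=\sqrt{1-\delta}$ and $b=\sqrt{1+\delta}$, so that $a+b\le2$. We have $\|\Phi h\|\ge a\ge\gamma>2\varepsilon$. Hence $\|r\|>\varepsilon$, and

$$\|g_U\|\ge\langle g,h\rangle=\langle\Phi h+e,\Phi h\rangle\ge\|\Phi h\|\,(\|\Phi h\|-\varepsilon)\ge a(a-\varepsilon)>0. \tag{5}$$

Suppose that $W$ misses $U$. Each block of $g$ in $W$ is then at least as large in norm as each block in $U$, so $\|g_U\|^2/s\le\|g_W\|^2/N$. The unit vector $v=g_W/\|g_W\|$ is supported in $W\setminus\Gamma$, which is disjoint from the support of $h$. Also $\|\Phi v\|\le b\sum_i\|v[i]\|\le b\sqrt N$. Therefore

$$a(a-\varepsilon)\le\|g_U\|\le\sqrt{\tfrac sN}\,\|g_W\|=\sqrt{\tfrac sN}\,\langle\Phi h+e,\Phi v\rangle\le\sqrt{\tfrac KN}\,\theta+\sqrt s\,b\,\varepsilon. \tag{6}$$

This rearranges to $\gamma\le(a+\sqrt s\,b)\varepsilon\le2\sqrt s\,\varepsilon$, contradicting (4). $\square$

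**Lemma 2.2.** *Every iteration of BOMMP selects a new index of $T$. The algorithm stops at the first $k$ for which $T\subseteq\Gamma^k$, and this $k$ is at most $|T|$.*

*Proof.* Suppose that each of the first $k\ge0$ iterations has selected a new index of $T$. Then $|T\cap\Gamma^k|\ge k$ and $|\Gamma^k\setminus T|\le k(N-1)$.

If $T\subseteq\Gamma^k$, then $x$ is admissible in the least squares problem, so $\|r^k\|\le\|e\|\le\varepsilon$ and the algorithm stops. Otherwise $k\le K-1$, so $|T\cup\Gamma^k|\le K+(K-1)(N-1)=L$. By Lemma 2.1, the algorithm continues and selects a new index of $T$. This can happen at most $|T|$ times. $\square$

## 3. Recovery conditions for the BOMP algorithm

Here $N=1$, so $L=K$. Theorems 3.1, 3.2 and 3.3 below contain Theorems 3.2, 3.3 and 3.4 of [6], respectively.

### 3.1. Exact recovery without noise

**Theorem 3.1.** *If $\delta_K+\sqrt K\theta_{K,1}<1$, then BOMP recovers every block $K$-sparse $x$ from $y=\Phi x$ in at most $K$ iterations.*

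*Proof.* By Lemma 2.2 with $\varepsilon=0$, the algorithm stops at some $k\le K$ with $\Gamma^k=T$ and $\Phi(x-x^k)=0$. Since $x-x^k$ is supported in $T$ and $\delta_K<1$, we get $x^k=x$. $\square$

The strict inequality cannot be relaxed, for BOMP or for any other method.

**Theorem 3.2.** *For every $K\ge1$ and every partition into at least $2K$ blocks, there is a matrix $\Phi\in\mathbb R^{(n-1)\times n}$ with*

$$\delta_K+\sqrt K\theta_{K,1}=1$$

*under which two distinct block $K$-sparse signals have the same measurements. In particular, BOMP with any fixed rule for ties fails on at least one of them.*

*Proof.* Take a unit vector $u$ with exactly $2K$ nonzero blocks, all of equal norm. Let the rows of $\Phi$ be an orthonormal basis of $u^\perp$, so that

$$\langle\Phi z,\Phi v\rangle=\langle z,v\rangle-\langle u,z\rangle\langle u,v\rangle .$$

If $z$ is block $k$-sparse, then $|\langle u,z\rangle|\le\sqrt{k/(2K)}\,\|z\|$, with equality when $z$ consists of $k$ of the nonzero blocks of $u$. Hence $\delta_K=1/2$ and $\theta_{K,1}=1/(2\sqrt K)$. Finally, write $u=x-\tilde x$, where $x$ and $\tilde x$ each have $K$ nonzero blocks. Since $\Phi u=0$, we have $\Phi x=\Phi\tilde x$. $\square$

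### 3.2. Recovery under $\ell_2$ bounded noise

**Theorem 3.3.** *Let $\|e\|\le\varepsilon$ and $\delta_K+\sqrt K\theta_{K,1}<1$. Let $x$ be block $K$-sparse with support $T$, and suppose that*

$$\|x[i]\|>\frac{2\varepsilon}{1-\delta_K-\sqrt K\theta_{K,1}}\qquad(i\in T).$$

*Then BOMP with the stopping rule $\|r^k\|\le\varepsilon$ performs exactly $|T|$ iterations and returns the set $T$.*

*Proof.* This is Lemma 2.2 with $N=1$. $\square$

**Remark 1.** The threshold in [6, Theorem 3.4] has an additional factor $\sqrt{1+\delta_K}$, which [6, Remark 2] removes for $K\ge2$ by a further argument. Theorem 3.3 covers both versions.

## 4. Recovery conditions for the BOMMP algorithm

Theorems 4.1 and 4.2 below correspond to Theorems 4.2 and 4.3 of [6].

### 4.1. Exact recovery without noise

**Theorem 4.1.** *Assume (2), and let $y=\Phi x$ with $x$ block $K$-sparse. Then BOMMP stops after at most $K$ iterations, its selected set contains the support of $x$, and $x$ solves its last least squares problem. The output is therefore $x$ whenever that problem has a unique solution. This is always the case if $N\le K^2-K+1$.*

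*Proof.* Lemma 2.2 with $\varepsilon=0$ gives all but the last assertion. For that, it suffices to show that no nonzero block $KN$-sparse vector $w$ satisfies $\Phi w=0$.

Suppose one does. Write $w=u+v$, where $u\ne0$ carries the $L$ blocks of largest norm and $v$ carries the remaining nonzero blocks, of which there are at most $N-1$. The bound on $N$ gives $N(N-1)\le NK(K-1)\le KL$, so

$$\|v\|^2\le\tfrac{N-1}{L}\|u\|^2\le\tfrac KN\|u\|^2 .$$

Hence

$$(1-\delta_L)\|u\|^2\le\|\Phi u\|^2=-\langle\Phi u,\Phi v\rangle\le\sqrt{K/N}\,\theta_{L,N}\|u\|^2,$$

contradicting (2). $\square$

### 4.2. Recovery under $\ell_2$ bounded noise

As in the proof of [6, Theorem 4.3], recovery of the support by BOMMP means that the selected set contains it.

**Theorem 4.2.** *Assume (2) and $\|e\|\le\varepsilon$. Let $x$ be block $K$-sparse with support $T$, and suppose that*

$$\|x[i]\|>\frac{2\varepsilon}{1-\delta_{KN-N+1}-\sqrt{K/N}\,\theta_{KN-N+1,N}}\qquad(i\in T).$$

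*Then BOMMP with the stopping rule $\|r^k\|\le\varepsilon$ stops after at most $K$ iterations, at the first $k$ for which $T\subseteq\Gamma^k$.*

*Proof.* This is Lemma 2.2. $\square$

**Remark 2.** There is no restriction on $K$ or $N$ here beyond (2). The statement includes both [6, Theorem 4.3] and its improvement for $K\ge2$ in [6, Remark 5].

## 5. Discussion

**Relation to earlier proofs.** For $\varepsilon=0$, the chain (6) is just

$$1-\delta\le\|g_U\|\le\sqrt{K/N}\,\|g_W\|\le\sqrt{K/N}\,\theta .$$

These inequalities are not new. They underlie [6, Lemmas 3.1 and 4.1], and comparing correct with incorrect correlations is the standard approach [12, 14, 15, 16]. Pairing the residual with a sparse coefficient vector, as in (5), also occurs in [4, 6, 17]. For ordinary sparsity with $N=1$ and no noise, Theorem 3.1 can alternatively be deduced from Tropp's exact recovery condition [14].

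The simplification lies in what surrounds these inequalities. The analyses in [4, 6, 17] express the residual through a projection of the signal and a projection of the noise. In [6] this leads to mixed-norm estimates for individual correlations, four inductions, separate calculations for the stopping rule, and a further argument for the threshold $2\varepsilon/\gamma$.

We instead keep the actual error $h=x-z$ and the original noise $e$. The single bound $\|\Phi h\|\ge a>2\varepsilon$ both prevents early stopping and yields (5). The noise then costs $a\varepsilon$ on one side of (6) and $\sqrt s\,b\varepsilon$ on the other, and $a+b\le2$ gives the better threshold at once. This comparison concerns [4, 6, 17]. The papers [7, 8, 9] are credited for their results, and their full proofs were not consulted.

For blocks of length one, the matrix in Theorem 3.2 is a rescaling of the example of Cai, Wang and Xu [1, Theorem 4], who used it to limit conditions on $\delta_K$ alone. Removing one direction by an orthogonal projection is also a device of Cai and Zhang [2]. The sharpness proof in [6], following [7], uses an explicit matrix with $2K-1$ column blocks, an eigenvalue computation and a separate example for $K=1$. Using $2K$ blocks and leaving the columns unnormalized removes these steps.

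**The uniqueness assumption in Theorem 4.1.** The following examples are not needed for any proof above. They show that the assumption cannot be dropped for any $N\ge K^2-K+2$. All blocks have length one.

For $K=1$, take $\Phi=(1,\dots,1)\in\mathbb R^{1\times N}$. Then $\delta_1=0$ and $\theta_{1,N}=\sqrt{N-1}$, so (2) holds. Yet all coordinate vectors have the same measurement.

For $K\ge2$, put $n=KN$ and $\Phi=I-\frac1n\mathbf 1\mathbf 1'$, where $\mathbf 1$ is the all-ones vector. As in Theorem 3.2, we find $\delta_L=L/n$ and $\theta_{L,N}=\sqrt{N(n-N)}/n$. Thus

$$n\gamma=N-1-\sqrt{NK(K-1)}\ge N-1-\sqrt{N(N-2)}>0 .$$

Take $x=(n^{-1},\dots,n^{-K},0,\dots,0)'$. Suppose that after $k<K$ iterations, $\Gamma^k$ consists of $1,\dots,k$ and $k(N-1)$ zero positions of $x$. Outside $\Gamma^k$ the correlations are $|x_i-\mu|$, where $\mu$ is the mean of $x$ over these remaining positions. There are at least $N\ge4$ of them, so $x_{k+1}/n\le\mu<x_{k+1}/2$.

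The correlation therefore exceeds $\mu$ at $k+1$, equals $\mu$ at the remaining zero positions, and is less than $\mu$ elsewhere. The next iteration selects $k+1$ and $N-1$ further zero positions. After $K$ iterations all $n$ indices have been selected. The least squares solutions are then $x+t\mathbf 1$ for $t\in\mathbb R$, and the one of least norm is not $x$.
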